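\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}

\title{Paired sample tests in Banach spaces under optimal\\ geometric and mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial signs and signed ranks give paired sample tests that need no moment assumptions. Chakraborty and Chaudhuri proved that the two test statistics are asymptotically Gaussian for independent observations in a smooth Banach space with a separable dual of type $2$. For the signed-rank statistic they also required the dual to be $p$-uniformly smooth with $p>4/3$. We remove this requirement, replace independence by summability of the $\beta$-mixing coefficients, and obtain a functional limit theorem. The result is best possible: either statistic is asymptotically Gaussian for all stationary sequences with a prescribed mixing rate if and only if the dual has type $2$ and the rate is summable. We also derive the limits under shrinking location shifts without second derivatives of the norm, and we give consistent critical values. The proof compares a dependent sum, in the convex order, with sums of independent elements. It applies to every $U$-statistic of order two with a bounded kernel in a separable space of type $2$.
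\end{abstract}

\section{Introduction}
\label{s1}
The sign test and Wilcoxon's signed-rank test extend to multivariate data once the sign of a number is replaced by the direction of a vector. The resulting spatial tests were developed by \citet{MO95}, among others, and are surveyed in \citet{Oja10}. \citet{CC14} carried them over to a smooth Banach space $\X$, with the derivative of the norm in the role of the sign. Their Theorem 1 concerns i.i.d.\ observations with an arbitrary distribution. It gives a Gaussian limit for the sign statistic when $\X^*$ is separable and of type $2$, and for the signed-rank statistic when $\X^*$ is also $p$-uniformly smooth for some $p>4/3$. Their Theorem 2 treats shrinking location shifts when the norm is twice G\^ateaux differentiable. Later work on independent data includes moment inequalities for $U$-statistics in uniformly smooth spaces \citep{Gir24} and Berry--Esseen bounds in Hilbert spaces \citep{CD26}.

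Pairs of curves are often recorded one after another, and independence is then hard to justify. For sums of bounded real variables, summable mixing coefficients suffice for the central limit theorem \citep{IL71}, and the same holds in Hilbert spaces \citep{MPU97}. Real $U$-statistics of $\beta$-mixing data were studied by \citet{Yos76} and \citet{Arc95}. Hilbert space valued $U$-statistics of dependent data, motivated by spatial signs, were studied by \citet{WW22} and \citet{Gir23}. Outside Hilbert spaces, the results that we know of use more than type $2$, even for sums. Martingale methods work in $2$-uniformly smooth spaces \citep{Cun17,Big24}. Other approaches need conditions on finite dimensional approximation or on entropy \citep{Deh83,DMR95,Rio98}, or the regeneration structure of a Markov chain \citep{Che99}.

We show that type $2$ and $\sum_k\beta_k<\infty$ are enough for both statistics, whatever the marginal distribution (Thm.~\ref{thm1}). Under the same two conditions we obtain the limits under shrinking shifts, with a continuity condition in place of second derivatives (Thm.~\ref{thm2}). We then show that neither of the two conditions can be weakened (Thm.~\ref{thm3}). To our knowledge, Thm.~\ref{thm1} is new even for sums of bounded random elements.

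For independent data, standard decoupling \citep{dlPG99} already removes the need for uniform smoothness. The difficulty lies in the dependent case, because type $2$ is a statement about independent sums only and need not give any useful martingale inequality. We build the sequence from independent observations by applying the coupling of \citet{Gol79} and \citet{Ber79} on every dyadic scale. Couplings on several scales were used for empirical processes by \citet{DMR95}. Adding the errors of the scales by the triangle inequality would require $\sum_m(2^m\beta_{2^m})^{1/2}<\infty$, which fails for the summable rate $1/(k\log^2k)$. The new step is a comparison in the convex order that makes the errors from different scales independent.

\section{Sign and signed-rank statistics of a stationary sequence}
\label{s2}
Throughout, $\X\ne\{0\}$ is a real Banach space with a separable dual $\X^*$. In particular, $\X$ is separable.

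\begin{definition}
The space $\X$ is smooth if for each $x\neq0$ there is $S_x\in\X^*$ such that $t^{-1}(\|x+tv\|-\|x\|)\to S_x(v)$ as $t\to0$, for all $v\in\X$. We call $S_x$ the spatial sign of $x$, and we put $S_0=0$.
\end{definition}

We assume that $\X$ is smooth. For $x\ne0$, $S_x$ is the only functional of norm one with $S_x(x)=\|x\|$, and $S_{tx}=\mathrm{sign}(t)S_x$. The map $x\mapsto S_x$ is norm-to-weak$^*$ continuous away from zero. It is therefore Borel measurable, since $\X^*$ is separable. The data are the differences $W_1,\ldots,W_n$ within $n$ pairs. We suppose that they are part of a strictly stationary sequence $(W_i)_{i\in\mathbb Z}$ in $\X$.

\begin{definition}
For $k\ge1$, let $P_k$ be the joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge k}$, and let $Q_k$ be the product of their laws. The $\beta$-mixing coefficient at lag $k$ is $\beta_k=\sup_A|P_k(A)-Q_k(A)|$.
\end{definition}

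The sequence $(\beta_k)$ is nonincreasing, and it vanishes for independent data. The statistics of \citet{CC14} are
\[
T_S=\frac1n\sum_{i=1}^nS_{W_i},\qquad T_{SR}=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}S_{W_i+W_j}.
\]
Let $W'$ be an independent copy of $W_0$, and put $\nu=E(S_{W_0})$ and $\theta=E(S_{W_0+W'})$. Expectations are Bochner integrals. The null hypotheses are $\nu=0$ and $\theta=0$, and both hold when $W_0$ is symmetric about zero.

It is convenient to treat the two statistics together. Let $\B$ be a separable Banach space, and let $h:\X^2\to\B$ be bounded, symmetric and measurable. Put
\[
T_n=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(W_i,W_j),\qquad \mu=Eh(W_0,W'),\qquad g(w)=Eh(w,W')-\mu .
\]
With $\B=\X^*$, the kernels $(S_w+S_{w'})/2$ and $S_{w+w'}$ give $(T_n,\mu)=(T_S,\nu)$ and $(T_n,\mu)=(T_{SR},\theta)$, respectively.

\subsection{Limit distributions and critical values}
\label{s21}

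\begin{definition}
The space $\B$ has type $2$ with constant $b$ if $E\|\sum_iZ_i\|^2\le b\sum_iE\|Z_i\|^2$ for every finite family of independent, centred, square integrable random elements $Z_i$ of $\B$.
\end{definition}

We use three known results. The first two hold in any Polish state space, on a suitably enlarged probability space.
\begin{itemize}
\item[(A)] There is a copy $(W_i^*)_{i\ge1}$ of $(W_i)_{i\ge1}$, independent of $(W_i)_{i\le0}$, such that $P(W_i^*\ne W_i\text{ for some }i\ge j)\le\beta_j$ for all $j\ge1$ (\citealp{Gol79,Ber79}; see \citealp[Chap.~5]{Rio17}).
\item[(B)] Suppose that, for each $l$, the $\beta$-coefficient between $U_l$ and $(U_1,\ldots,U_{l-1})$ is at most $\beta$. Then there are independent $U_l^*$, distributed as the $U_l$, with $P(U_l^*\ne U_l)\le\beta$ for each $l$ \citep{Ber79}.
\item[(C)] Centred, square integrable i.i.d.\ elements of a separable space $\B$ of type $2$ satisfy the central limit theorem \citep{HJP76}. Their normalized polygonal partial sum process converges weakly in $C([0,1],\B)$ to a Brownian motion \citep{Kue73}.
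\end{itemize}

For $u,v\in\B^*$, define
\[
\Pi(u,v)=4\sum_{k\in\mathbb Z}E\big[u\{g(W_0)\}\,v\{g(W_k)\}\big].
\]
The terms are $O(\beta_{|k|})$, so the series converges absolutely when $\sum_k\beta_k<\infty$. We write $\Pi_1$ and $\Pi_2$ for the forms belonging to $T_S$ and $T_{SR}$. For independent data they are the covariances in \citet{CC14}. We write $G(\delta,\Pi)$ for a Gaussian element with mean $\delta$ and covariance $\Pi$. Finally, let $\Xi_n$ be the polygonal process on $[0,1]$ that equals $n^{-1/2}t(T_t-\mu)$ at $t/n$ for $t=2,\ldots,n$, and vanishes at $0$ and $1/n$.

\begin{theorem}\label{thm1}
Suppose that $\B$ is separable and of type $2$, and that $\sum_k\beta_k<\infty$. Then $\Xi_n$ converges weakly in $C([0,1],\B)$ to a Brownian motion with covariance $\Pi$. In particular, if $\X^*$ has type $2$ and $\sum_k\beta_k<\infty$, then for every marginal distribution
\[
n^{1/2}(T_S-\nu)\Longrightarrow G(0,\Pi_1),\qquad n^{1/2}(T_{SR}-\theta)\Longrightarrow G(0,\Pi_2).
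\]
\end{theorem}

\begin{proof}
We may assume $\|h\|\le1$. The letter $C$ denotes constants that depend only on $b$ and on an upper bound for $\sum_k\beta_k$.

\medskip\noindent\emph{Step 1: building the sequence from independent blocks.}
A dyadic interval of level $k\ge0$ is a set $\{(j-1)2^k+1,\ldots,j2^k\}$ with $j\ge1$. We construct sequences $W^{(k)}=(W^{(k)}_i)_{i\ge1}$ whose restrictions to the intervals of level $k$ are independent copies of $(W_1,\ldots,W_{2^k})$.

Start with an i.i.d.\ sequence $W^{(0)}$. Let $I$ have level $k\ge1$, and put $L=2^{k-1}$. The restrictions of $W^{(k-1)}$ to the two halves of $I$ have the joint law of the vectors $(W_{1-L},\ldots,W_0)$ and $(W_1^*,\ldots,W_L^*)$ in (A). Keep the left half. Redraw the right half from the conditional law of $(W_1,\ldots,W_L)$ given these two vectors, using a new independent uniform variable attached to $I$. This defines $W^{(k)}$ on $I$. By (A),
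\begin{equation}\label{e1}
P(\text{an entry in position $j$ or later of the right half of $I$ is changed})\le\beta_j .
\end{equation}

Let $\mathcal F_I$ be generated by the $W_i^{(0)}$ with $i\in I$ and by the uniform variables attached to the dyadic intervals $J\subseteq I$. The restrictions of $W^{(0)},\ldots,W^{(k)}$ to $I$ are $\mathcal F_I$-measurable, and disjoint intervals have independent $\sigma$-fields. The entry $W_i^{(k)}$ stops changing once $2^k\ge i$. The limiting sequence has the law of $(W_i)_{i\ge1}$, and we identify the two.

\medskip\noindent\emph{Step 2: a rare change is dominated by an independent one.}
For bounded random elements of $\B$, write $X\preceq X'$ if $E\phi(X)\le E\phi(X')$ for every convex $\phi:\B\to\mathbb R$ that is bounded on bounded sets. This relation is transitive. It is preserved when an independent element is added to both sides.

Let $X$ and $Y$ be centred, and suppose that $X=Y$ outside an event $A$ of probability $p$. Suppose also that $\max(\|X\|,\|Y\|)\le V$ for a bounded random variable $V$. We claim that there is a bounded centred $Z$, independent of $Y$, such that
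\begin{equation}\label{e2}
X\preceq Y+Z,\qquad E\|Z\|^2\le20\Big[p\,(EV)^2+p^{1/2}\{E(V-EV)^4\}^{1/2}\Big].
\end{equation}

If $p=0$, take $Z=0$. Otherwise $E(X\mid A)$ and $E(Y\mid A)$ have a common value $y$, and Jensen's inequality gives
\begin{align*}
E\phi(X)&=E\phi(Y)+pE\{\phi(X)\mid A\}-pE\{\phi(Y)\mid A\}\\
&\le(1-p)E\phi(Y)+pE\phi(Y)+pE\{\phi(X)\mid A\}-p\phi(y).
\end{align*}
Apply $\phi(x)\le\{\phi(y)+\phi(2x-y)\}/2$ to the two middle terms. The multiples of $\phi(y)$ cancel, leaving
\[
E\phi(X)\le(1-p)E\phi(Y)+\frac p2E\phi(2Y-y)+\frac p2E\{\phi(2X-y)\mid A\}.
\]
Let the law of $Z$ be the mixture, with weights $1-p$, $p/2$ and $p/2$, of the point mass at $0$, the law of $2Y-y$, and the conditional law of $2X-y$ given $A$. Then $EZ=0$. Since $\phi(z)\le E\phi(Y+z)$ for every $z$, the right hand side above is at most $E\phi(Y+Z)$. Moreover,
\[
E\|Z\|^2\le4pE\|Y\|^2+4E(\|X\|^2 1_A)+2p\|y\|^2\le4pE(V^2)+6E(V^21_A).
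\]
The bound in \eqref{e2} follows from $V^2\le2(EV)^2+2(V-EV)^2$ and the Cauchy--Schwarz inequality.

\medskip\noindent\emph{Step 3: the main inequality.}
We show that there are numbers $\epsilon_K\to0$, with $\epsilon_0\le C$, such that
\begin{equation}\label{e3}
E\Big\|\sum_{i\le2^M}\{f_i(W_i^{(M)})-f_i(W_i^{(K)})\}\Big\|^2\le\epsilon_K^2\,2^M
\end{equation}
for all $M\ge K\ge0$ and all measurable $f_i:\X\to\B$ with $\|f_i\|\le1$.

Let $I\subseteq\{1,\ldots,2^M\}$ have level $k\ge1$, and let $0\le m<k$. Denote by $\Delta_{I,m}$ the sum of $f_i(W_i^{(k)})-f_i(W_i^{(k-1)})$ over those $i$ in the right half of $I$ whose position in that half lies in $[2^m,2^{m+1})$. This element is $\mathcal F_I$-measurable and has norm at most $2^{m+1}$. It is centred, because $W_i^{(k)}$ and $W_i^{(k-1)}$ have the same law. By \eqref{e1}, it is nonzero with probability at most $\beta_{2^m}$. The sum in \eqref{e3} equals $D_1+\cdots+D_M$, where $D_r$ collects the $\Delta_{I,m}$ with $K<k\le M$ and $k-m=r$.

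Fix $r$, and put $k_0=\max(K+1,r)$. If $I$ has level less than $k_0$, put $X_I=0$. If $I$ has level $k\ge k_0$ and halves $I'$ and $I''$, put
\[
Y_I=X_{I'}+X_{I''},\qquad X_I=Y_I+\Delta_{I,k-r}.
\]
Thus $D_r=X_I$ for $I=\{1,\ldots,2^M\}$. Step 2 provides centred elements $Z_I$ with $X_I\preceq Y_I+Z_I$. Only their laws matter, so we take them independent of each other and of everything else. Since $X_{I'}$ and $X_{I''}$ are independent, induction on the level gives $X_I\preceq\sum_{J\subseteq I}Z_J$, where $J$ runs over the dyadic intervals of level at least $k_0$. A single use of the type $2$ inequality now yields
\begin{equation}\label{e4}
E\|D_r\|^2\le b\sum_IE\|Z_I\|^2 .
\end{equation}

To estimate these terms, put
\[
a_l=2^l\beta_{2^l},\qquad e_m=\sum_{l=0}^m2^{-(m-l)/2}a_l+(m+1)^42^{-m}.
\]
Monotonicity gives $\sum_la_l\le2\sum_k\beta_k$. Hence $\sum_me_m\le C$, and clearly $a_m\le e_m$. Let $I$ have level $m+r$. For $0\le l\le m$, let $N_l$ be the number of dyadic intervals $J\subseteq I$ of level $l+r$ with $\Delta_{J,l}\neq0$. In Step 2 we may take
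\[
V=\sum_{l=0}^m2^{l+1}N_l,\qquad p\le\beta_{2^m}=2^{-m}a_m .
\]
Each $N_l$ is a sum of $2^{m-l}$ independent indicators. Therefore $EN_l\le2^{m-2l}a_l$ and $E(N_l-EN_l)^4\le EN_l+3(EN_l)^2$. It follows that $EV\le C2^m$ and, by Minkowski's inequality,
\[
\{E(V-EV)^4\}^{1/4}\le C2^{3m/4}\sum_{l=0}^m2^{-(m-l)/2}a_l^{1/4}+C2^{m/2}\sum_{l=0}^ma_l^{1/2}.
\]
Apply H\"older's inequality to the first sum, and bound the second by $C(m+1)$. This gives $E(V-EV)^4\le C2^{3m}e_m$. By \eqref{e2},
\[
E\|Z_I\|^2\le C2^m\{a_m+(a_me_m)^{1/2}\}\le C2^me_m .
\]
There are $2^{M-m-r}$ intervals of level $m+r$. So \eqref{e4} gives $E\|D_r\|^2\le C2^{M-r}\sum_{m>K-r}e_m$, where $e_m=0$ for $m<0$. Minkowski's inequality now proves \eqref{e3} with
\[
\epsilon_K=C\sum_{r\ge1}2^{-r/2}\Big(\sum_{m>K-r}e_m\Big)^{1/2},
\]
and $\epsilon_K\to0$ by dominated convergence.

\medskip\noindent\emph{Step 4: a maximal version.}
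We next show that, for every $K$,
\begin{equation}\label{e5}
\limsup_{n\to\infty}\ \sup_{\|f\|\le1}\ n^{-1/2}E\max_{t\le n}\Big\|\sum_{i\le t}\{f(W_i)-f(W_i^{(K)})\}\Big\|\le2b^{1/2}\epsilon_K .
\end{equation}
Fix $\lambda>0$, and define $M$ by $2^M\le\lambda n^{1/2}<2^{M+1}$. For large $n$ we have $M\ge K$. Consider first the partial sums of $f(W_i^{(M)})-f(W_i^{(K)})$. The sums over the intervals of level $M$ are independent and centred, and each satisfies \eqref{e3}. An incomplete interval contributes at most $2^{M+1}$. By Doob's inequality and type $2$, the expected maximum is at most $(2b^{1/2}\epsilon_K+2\lambda)n^{1/2}$.

Now let $k>M$, and consider the partial sums of $f(W_i^{(k)})-f(W_i^{(k-1)})$. At most $2n/2^k$ intervals of level $k$ have a right half that meets $\{1,\ldots,n\}$. Let $\tau_I$ be the number of entries changed at level $k$ in such an interval $I$. By \eqref{e1}, $P(\tau_I\ge j)\le\beta_j$. Hence
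\[
E\tau_I\le C,\qquad E\tau_I^2\le2^{k+1}\kappa_k^2,\qquad\text{where }\ \kappa_k^2=2^{-k}\sum_{j\le2^k}j\beta_j\longrightarrow0 .
\]
The sums over complete intervals are independent and centred, and any partial sum within $I$ has norm at most $2\tau_I$. Doob's inequality, type $2$ and the bound $\max_I\tau_I^2\le\sum_I\tau_I^2$ show that the expected maximum is at most $Cn^{1/2}\kappa_k$. By the triangle inequality it is also at most $Cn2^{-k}$. The levels $k>M$ therefore contribute at most
\[
Cn^{1/2}\sum_{s\ge1}\min(\kappa_{M+s},\,2^{1-s}/\lambda)=o(n^{1/2}).
\]
Letting $\lambda\to0$ proves \eqref{e5}.

\medskip\noindent\emph{Step 5: the degenerate part.}
Here we use a blocking argument of the kind found in \citet{Arc95}. Put $\tilde h(w,w')=h(w,w')-g(w)-g(w')-\mu$ and $H_t=\sum_{1\le i\ne j\le t}\tilde h(W_i,W_j)$. Then $\|\tilde h\|\le4$, $E\tilde h(w,W')=0$ for all $w$, and
\begin{equation}\label{e6}
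t(T_t-\mu)=2\sum_{i\le t}g(W_i)+\frac{H_t}{t-1}.
\end{equation}
We claim that, with a constant depending only on $b$ and with no assumption on $(\beta_k)$,
\begin{equation}\label{e7}
E\max_{t\le n}\|H_t\|\le C(nq+n^2\beta_q),\qquad 1\le q\le n .
\end{equation}

Split $H_t$ into $4q^2$ parts according to the residues of $i$ and $j$ modulo $2q$. For one pair of residues, choose representatives $a$ and $a'$ with $-2q<a\le0$ and $|a-a'|\le q$. Put
\[
U_l=(W_{a+2ql},W_{a'+2ql}),\qquad \psi(U_l,U_{l'})=\tilde h(W_{a+2ql},W_{a'+2ql'}).
\]
The corresponding part of $H_t$ differs from $\sum_{1\le l\ne l'\le s}\psi(U_l,U_{l'})$, with $s=\lfloor t/(2q)\rfloor$, only in the diagonal and in a bounded number of rows and columns. These contain at most $Cn/q$ terms. The indices in successive $U_l$ are at least $q$ apart. By (B), we can replace the $U_l$ by independent $U_l^*$ and change the expected maximum by at most $C(n/q)^2\beta_q$.

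After this replacement the sums form a martingale in $s$. Also, $\sum_{l\ne l'\le s}\psi(U_l^*,U_{l'}^*)$ is four times the average, over all subsets $\Lambda$ of $\{1,\ldots,s\}$, of $\sum_{l\in\Lambda}\sum_{l'\notin\Lambda}\psi(U_l^*,U_{l'}^*)$. For fixed $\Lambda$, apply type $2$ conditionally, first to the sum over $l$ and then to the sum over $l'$. This bounds the second moment of the double sum by $16b^2s^2$. By Doob's inequality, the expected maximum of the martingale is at most $Cn/q$. Adding the $4q^2$ parts proves \eqref{e7}.

Since $(\beta_k)$ is nonincreasing and summable, $k\beta_k\to0$. Take $q=\lceil\lambda n^{1/2}\rceil$ in \eqref{e7}, and let first $n\to\infty$ and then $\lambda\to0$. We get $E\max_{t\le n}\|H_t\|=o(n^{3/2})$. Applying this on each range $2^{s-1}<t\le2^s$ and summing over $s$ gives
\begin{equation}\label{e8}
\sup_{\|h\|\le1}\ n^{-1/2}E\max_{2\le t\le n}\frac{\|H_t\|}{t-1}\longrightarrow0 .
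\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Fix $K$. The sums of $2g(W_i^{(K)})$ over the intervals of level $K$ are bounded, centred and i.i.d. By (C), the normalized polygonal partial sum process of the $2g(W_i^{(K)})$ converges to a Brownian motion $B_K$. Its covariance is that of $2^{1-K/2}\sum_{i\le2^K}g(W_i)$, which tends pointwise to $\Pi$ as $K\to\infty$.

Let $d$ be the bounded Lipschitz distance between laws on $C([0,1],\B)$. This metric is complete, and it metrizes weak convergence. By \eqref{e5}, \eqref{e6} and \eqref{e8}, $\limsup_nd(\Xi_n,B_K)\le C\epsilon_K$ for every $K$. Hence the laws of the $\Xi_n$ form a Cauchy sequence. Their limit is also the limit of the laws of the $B_K$, so it is the law of a Brownian motion with covariance $\Pi$. Evaluation at time $1$ gives the last assertion of the theorem.
\end{proof}

The theorem covers duals that are not $p$-uniformly smooth for any $p>1$. For example, take a separable nonreflexive space of type $2$ \citep{Jam78}, and form the $\ell_2$-sum of an increasing sequence of its finite dimensional subspaces with dense union. This sum is separable, reflexive and of type $2$, so it is isomorphic to the dual of a smooth space. It is not superreflexive, and hence it is not $p$-uniformly smooth under any equivalent norm \citep{Pis75}.

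Critical values can be obtained without estimating $\Pi$, by the subsampling method of \citet{PR94}. Choose $\ell=\ell_n\to\infty$ with $\ell/n\to0$. For $0\le j\le n-\ell$, let $T_{\ell,j}$ be the statistic computed from $W_{j+1},\ldots,W_{j+\ell}$. Fix $\alpha\in(0,1)$, and let $\hat c_\alpha$ be the empirical $(1-\alpha)$ quantile of the numbers $\ell^{1/2}\|T_{\ell,j}-T_n\|$. The test rejects the hypothesis $\mu=0$ when $n^{1/2}\|T_n\|>\hat c_\alpha$.

\begin{corollary}\label{cor1}
Assume the conditions of Thm.~\ref{thm1}, and let $\Pi\ne0$. Then $\hat c_\alpha$ converges in probability to the $(1-\alpha)$ quantile $c_\alpha$ of $\|G(0,\Pi)\|$. The rejection probability tends to $\alpha$ if $\mu=0$, and to one if $\mu\ne0$.
\end{corollary}

\begin{proof}
The distribution function $F$ of $\|G(0,\Pi)\|$ vanishes at zero. On $(0,\infty)$ it is log-concave with values in $(0,1)$, and so it is continuous and strictly increasing. At any fixed point, the empirical distribution function of the $\ell^{1/2}\|T_{\ell,j}-\mu\|$ has mean tending to the value of $F$, by Thm.~\ref{thm1}. Its variance is at most $2(\ell+\sum_k\beta_k)/(n-\ell+1)$, which tends to zero. Since $\ell^{1/2}\|T_n-\mu\|\to0$ in probability, $\hat c_\alpha\to c_\alpha$ in probability. The other assertions now follow from Thm.~\ref{thm1}.
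\end{proof}

\section{Limit distributions under shrinking shifts}
\label{s3}
Suppose now that we observe $W_1+\eta_n,\ldots,W_n+\eta_n$, where $\eta_n\to0$ in $\X$. Let $T_n(\eta)$ be the sign or the signed-rank statistic of the sample shifted by $\eta$. Put $D=W_0$ and $c=1$ for the sign statistic, and $D=W_0+W'$ and $c=2$ for the signed-rank statistic. Let $\mu(\eta)=E(S_{D+c\eta})$, and let $\Pi$ be the covariance for the unshifted sequence. In place of second derivatives of the norm, we assume only that
\begin{equation}\label{e9}
\|S_{D+c\eta_n}-S_D\|\longrightarrow0\quad\text{in probability.}
\end{equation}

\begin{theorem}\label{thm2}
Suppose that $\X^*$ has type $2$, that $\sum_k\beta_k<\infty$, and that \eqref{e9} holds. Then
\[
n^{1/2}\{T_n(\eta_n)-\mu(\eta_n)\}\Longrightarrow G(0,\Pi).
\]
Consequently, $n^{1/2}T_n(\eta_n)$ converges weakly if and only if $n^{1/2}\mu(\eta_n)$ converges in norm to some $\delta\in\X^*$, and the limit is then $G(\delta,\Pi)$.
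\end{theorem}

\begin{proof}
The difference $T_n(\eta_n)-T_n(0)$ is a $U$-statistic of the unshifted sequence, with a kernel $h_n$ of norm at most $2$. By \eqref{e9}, $E\|h_n(W_0,W')\|^2\to0$. The function $g_n$ associated with $h_n$ therefore satisfies $\|g_n\|\le4$ and $E\|g_n(W_0)\|^2\to0$. For fixed $K$, type $2$ applied to the independent blocks of $W^{(K)}$ gives
\[
n^{-1}E\Big\|\sum_{i\le n}g_n(W_i^{(K)})\Big\|^2\le b\,2^KE\|g_n(W_0)\|^2\longrightarrow0 .
\]
The bounds \eqref{e5} and \eqref{e8} are uniform in the function and in the kernel. Together with \eqref{e6}, they give
\[
\limsup_{n\to\infty}n^{1/2}E\big\|\{T_n(\eta_n)-\mu(\eta_n)\}-\{T_n(0)-\mu(0)\}\big\|\le C\epsilon_K
\]
for every $K$. The first assertion follows from Thm.~\ref{thm1}, and it implies the ``if'' part of the second.

Conversely, suppose that $n^{1/2}T_n(\eta_n)$ converges weakly. By tightness of this sequence and of its centred version, the vectors $n^{1/2}\mu(\eta_n)$ lie in the difference of two compact sets. Any limit point $\delta$ identifies the weak limit as $G(\delta,\Pi)$, so there is exactly one limit point.
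\end{proof}

The first part of the proof also applies with sample size $\ell_n$ in place of $n$. So, if $\Pi\ne0$, the argument for Cor.~\ref{cor1} again gives $\hat c_\alpha\to c_\alpha$ in probability. When $\delta$ exists, the limiting power is $P\{\|G(\delta,\Pi)\|>c_\alpha\}$.

The hypotheses of Theorem 2 in \citet{CC14}, where $\eta_n=n^{-1/2}\eta$, imply ours. A nonatomic distribution gives $D\ne0$ almost surely, twice G\^ateaux differentiability then gives \eqref{e9}, and their Hessian assumption gives the existence of $\delta$. Condition \eqref{e9} also holds in two other situations.

First, it holds if the norm is Fr\'echet differentiable at $D$ almost surely, because $x\mapsto S_x$ is norm continuous at such points. This includes all nonatomic distributions on $L_p[0,1]$ with $1<p<2$, where the norm is not everywhere twice differentiable.

Second, it holds if the law of $D+c\eta_n$ tends to that of $D$ in total variation. Indeed, by Lusin's theorem, $x\mapsto S_x$ is uniformly continuous on a compact set that contains $D$ with probability as close to one as we wish. For large $n$, this set also contains $D+c\eta_n$ with high probability. For example, let $W_0$ be centred Gaussian, and let $\eta_n=n^{-1/2}\eta$ with $\eta$ in its Cameron--Martin space. The law of $D+ct\eta$ has density $\exp\{tL-t^2E(L^2)/2\}$ with respect to that of $D$, for a centred Gaussian variable $L=L(D)$. Thus Thm.~\ref{thm2} applies with $\delta=E(L\,S_D)$, under no further assumption on the norm.

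\section{Necessity of the two conditions}
\label{s4}
For general sums, the necessity of type $2$ goes back to \citet{HJP76}, and the sharpness of mixing conditions was studied by \citet{DMR94} and \citet{Bra97}. Spatial signs and signed ranks form a restricted class of random elements, and the next theorem shows that they too require both conditions.

\begin{theorem}\label{thm3}
Let $\X$ be smooth with a separable dual, and let $(\bar\beta_k)_{k\ge1}$ be nonnegative and nonincreasing. Let $T_n$ be either $T_S$ or $T_{SR}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\X^*$ has type $2$ and $\sum_k\bar\beta_k<\infty$.
\item[(b)] For every stationary sequence in $\X$ with $\beta_k\le\bar\beta_k$ for all $k$, $n^{1/2}(T_n-\mu)$ has a Gaussian weak limit.
\item[(c)] For every such sequence with a symmetric nonatomic marginal distribution, $n^{1/2}\|T_n\|$ is bounded in probability.
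\end{itemize}
\end{theorem}

\begin{proof}
Thm.~\ref{thm1} shows that (a) implies (b). Since symmetry gives $\mu=0$, (b) implies (c). We show that (c) fails if either part of (a) fails.

\medskip\noindent\emph{Suppose that $\X^*$ does not have type $2$.}
Let $\gamma_1,\gamma_2,\ldots$ be independent standard normal variables. An inequality $E\|\sum\gamma_jy_j\|\le C(\sum\|y_j\|^2)^{1/2}$ for all finite families in $\X^*$ would imply type $2$. We can therefore find consecutive finite intervals $I_1,I_2,\ldots$ covering the positive integers, and nonzero $y_j\in\X^*$, such that
\[
\sum_{j\in I_k}\|y_j\|^2=2^{-k},\qquad E\Big\|\sum_{j\in I_k}\gamma_jy_j\Big\|>k .
\]
Put $p_j=\|y_j\|^2$, so that $\sum_jp_j=1$. Norm attaining functionals are dense in $\X^*$ by the Bishop--Phelps theorem. As $\X$ is smooth, we may thus assume that $y_j=p_j^{1/2}S_{x_j}$ with $\|x_j\|=1$. Choose a finite subset $F_k$ of the unit ball of $\X$ such that
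\begin{equation}\label{e10}
E\max_{v\in F_k}\Big|\sum_{j\in I_k}\gamma_jp_j^{1/2}S_{x_j}(v)\Big|>k .
\end{equation}
By weak$^*$ continuity, we can choose $0<r_1<r_2<\cdots$ recursively so that
\begin{equation}\label{e11}
|S_{x_j+sx_l}(v)-S_{x_j}(v)|\le\min_{i\le j}p_i^{1/2}
\end{equation}
whenever $j\in I_k$, $l<j$, $|s|\le2r_l/r_j$ and $v\in F_1\cup\cdots\cup F_k$.

Let the observations be i.i.d.\ copies of $W=\sigma Rr_Jx_J$. Here $\sigma$ is a random sign, $R$ is uniform on $[1,2]$, $P(J=j)=p_j$, and the three are independent. This distribution is symmetric and nonatomic. Let $W'=\sigma'R'r_{J'}x_{J'}$ be an independent copy, and put $m_j=E(\sigma S_{W+W'}\mid J=j)$.

Fix $k\ge2$, $j\in I_k$ and $v\in F_k$, and consider $\sigma S_{W+W'}(v)$ given $J=j$ and $J'=l$. If $l<j$, it is within $p_j^{1/2}$ of $S_{x_j}(v)$, by \eqref{e11}. If $l>j$, it is within $p_j^{1/2}$ of $\sigma\sigma'S_{x_l}(v)$, which has mean zero. If $l=j$, it equals $\mathrm{sign}(R+\sigma\sigma'R')S_{x_j}(v)$, which has mean $S_{x_j}(v)/2$. Hence
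\begin{equation}\label{e12}
|m_j(v)-c_jS_{x_j}(v)|\le p_j^{1/2},\qquad c_j=P(J<j)+p_j/2\ge1/2 .
\end{equation}

By Thm.~\ref{thm1} in finite dimensions, $(n^{1/2}T_{SR}(v))_{v\in F_k}$ converges weakly to a centred Gaussian vector $(G_k(v))_{v\in F_k}$. Its covariance is the second moment matrix of $(2\sigma g(W)(v))_{v\in F_k}$. Conditioning on $J$ shows that this matrix dominates the covariance of $(2\sum_{j\in I_k}\gamma_jp_j^{1/2}m_j(v))_{v\in F_k}$. So $G_k$ is distributed as the latter vector plus an independent centred one. Jensen's inequality and \eqref{e12} give
\[
E\max_{v\in F_k}|G_k(v)|\ge E\max_{v\in F_k}\Big|\sum_{j\in I_k}2c_j\gamma_jp_j^{1/2}S_{x_j}(v)\Big|-2\sum_{j\in I_k}p_j\ge k-2 .
\]
The last step uses $2c_j\ge1$, the contraction principle and \eqref{e10}. For $T_S$ the limiting covariance dominates that of the Gaussian sum in \eqref{e10} directly, so the same lower bound holds.

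If $n^{1/2}\|T_n\|$ were bounded in probability, there would be a number $\rho$ with $P\{\max_{v\in F_k}|G_k(v)|\le\rho\}\ge3/4$ for all $k$. Fernique's inequality would then bound all the expectations above by an absolute multiple of $\rho$. This is a contradiction.

\medskip\noindent\emph{Suppose that $\sum_k\bar\beta_k=\infty$.}
By Cauchy's condensation test, $\sum_k\min(\bar\beta_k,1/k)$ also diverges. We may therefore assume that $\bar\beta_k\le1/k$. For $m\ge1$, put $d_m=(\bar\beta_{2^m}-\bar\beta_{2^{m+1}})/2$. Then
\[
\sum_{m\ge1}d_m\le\frac14,\qquad \sum_{m\ge1}2^md_m\ge\frac14\sum_{m\ge1}2^m\bar\beta_{2^m}=\infty .
\]
Declare each set of $2^m$ consecutive integers open with probability $2^{-m}d_m$, independently, and declare all singletons open. Give the intervals independent labels $V_I$, uniform on $[-1,1]$. Almost surely, each integer lies in finitely many open intervals. Call the longest of them its owner, taking the leftmost in case of a tie. Let $\xi_i$ be the label of the owner of $i$, and put $W_i=\xi_ix$ for a fixed unit vector $x$. This sequence is stationary, with a symmetric nonatomic marginal distribution.

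To bound $\beta_k$, redraw the status and the label of every interval that contains both $0$ and $k$. The resulting copy of $(W_i)_{i\ge k}$ is independent of $(W_i)_{i\le0}$. It equals the original unless one of these intervals is open before or after the redraw. Hence $\beta_k\le2\sum_{m:\,2^m>k}d_m\le\bar\beta_k$.

Let $N_I$ be the number of integers owned by $I$, and let $N_{I,n}$ count those in $\{1,\ldots,n\}$. Given that an interval $I$ of length $2^m$ is open, it owns each of its points with probability at least $3/4$. Thus $EN_I^2\ge2^{m-2}d_m$. By stationarity, the expected number of integers with the same owner as $0$ is at least $\sum_m2^{m-2}d_m=\infty$. Now $\sum_IN_{I,n}^2$ counts the pairs $(i,j)$ in $\{1,\ldots,n\}^2$ with a common owner. Apply the ergodic theorem to the pairs with $|i-j|\le L$, and then let $L\to\infty$. This gives
\[
n^{-1}\sum_IN_{I,n}^2\longrightarrow\infty\quad\text{almost surely.}
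\]

Given the open intervals,
\[
\sum_{i\le n}\mathrm{sign}(\xi_i)=\sum_IN_{I,n}\,\mathrm{sign}(V_I)\qquad\text{and}\qquad\sum_{i\le n}\xi_i=\sum_IN_{I,n}V_I
\]
are weighted sums of bounded symmetric i.i.d.\ variables. By the Paley--Zygmund inequality, each exceeds a fixed positive multiple of $(\sum_IN_{I,n}^2)^{1/2}$ in absolute value with probability bounded away from zero. So neither sum is $O_P(n^{1/2})$. This settles the case of $T_S$. For $T_{SR}$ we have $g(W_i)=\xi_iS_x$, and the kernel takes its values on the line spanned by $S_x$. Inequality \eqref{e7} on this line, with $q=\lceil n^{1/2}\rceil$, gives $H_n/(n-1)=O_P(n^{1/2})$. By \eqref{e6}, $n^{1/2}\|T_{SR}\|$ is not bounded in probability.
\end{proof}

\section*{Concluding remarks}
Among smooth spaces with a separable dual, we have determined all combinations of a space and a $\beta$-mixing rate for which the spatial sign and signed-rank statistics are always asymptotically Gaussian. The answer is the same for the two statistics, and the admissible rates are the same as on the real line. In this range the tests can be calibrated by subsampling whenever the limit is nondegenerate, and Thm.~\ref{thm2} gives their local power.

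The equivalence in Thm.~\ref{thm3} concerns all distributions at once, so a particular sequence may have a Gaussian limit even when the conditions fail. We have not obtained rates of convergence. The proof also relies on exact coupling and on the boundedness of the kernel, and it does not cover strongly mixing sequences or unbounded statistics such as the sample mean.

\end{document}
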